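# A Complexity Dichotomy for Optimal Expression Evaluation on Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of evaluating an array expression on a data parallel machine depends on where the intermediate results are formed. Gilbert and Schreiber modeled this choice as a minimum-cost embedding of a given binary tree with fixed leaves, and solved the problem for several architectures.

We determine its complexity on every *mesh*, meaning a fixed translation-invariant network on $\mathbb Z^k$ with finitely many kinds of two-way links, each of positive integer cost. Positions are written in binary. If the minimal linear dependencies among the principal link directions are pairwise disjoint, the problem can be solved in polynomial time. On every other mesh it is NP-complete, and under the exponential time hypothesis no algorithm is both polynomial in the size of the expression and subpolynomial in the range of the coordinates.

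In particular, the problem for the $l_\infty$ metric on $\mathbb Z^k$ is polynomial for $k\le 3$ and NP-complete for $k\ge 4$. We also prove it NP-hard for the power-of-two-news metric with unbounded step lengths, even in one dimension.

**Keywords:** data parallel architecture, array alignment, Steiner trees, complexity dichotomy.

## 1 Introduction

### 1.1 The problem

Two arrays in a distributed-memory machine can be combined elementwise only after they have been brought to the same place. A compiler must therefore choose a position for each operation in an expression. Gilbert and Schreiber [6] asked for the choice that minimizes the total cost of moving data. They gave a linear-time algorithm for grids of fixed dimension and for the nine-point mesh, based on a sufficient condition called robustness. The cases they left open include $l_\infty$ in three or more dimensions and the power-of-two-news metric.

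Dynamic programming over all processors always solves the problem [11], but its running time grows with the machine. The question is which architectures let us avoid that search.

Linear programming alone is not enough. Consider $(x\oplus y)\otimes z$ on a nine-point mesh, with operands at $(0,0)$, $(1,0)$, and $(0,1)$. Performing both operations at $(\frac12,\frac12)$ would cost $3/2$, but there is no processor there, and the true optimum is 2.

In this paper we answer the question for all meshes, in all dimensions and with arbitrary link costs. The boundary between easy and hard is not monotone in the number of links. In three dimensions, the 7-point and 27-point meshes are polynomial and the 19-point mesh is NP-complete. In two dimensions, the nine-point mesh becomes NP-complete if axial steps cost 2 and diagonal steps cost 3. All our hardness results hold in the original model, with a binary tree, unweighted tree edges, no rearrangement, and no common subexpressions.

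The closest earlier work is that of Chatterjee, Gilbert, Schreiber, and Teng [2], whose compact dynamic programming covers grids, rings, hypercubes, and fat-trees. The $l_1$ algorithm goes back to Farris [4]. Steiner trees with real positions in polygonal norms are studied in [1]. Karzanov [10] and Hirai [7] proved a dichotomy for the complementary problem, in which the network is finite and the graph to be embedded is arbitrary; there, trees are always easy.

Integer programs of bounded treewidth are known to encode Subset Sum [9], even with small coefficients [5], and our reduction also ends in a subset sum. The difficulty here is that we cannot write down constraints. They must be forced by the distance function of whichever mesh we are given. To do this we use dual certificates in the form of balanced forces, and arithmetic by projections in the style of von Staudt. Our algorithm uses a proximity argument of the kind introduced in [3].

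### 1.2 Definitions

A *mesh* has positions $\mathbb Z^k$ and a finite set $S=-S$ of nonzero *links* that generates $\mathbb Z^k$. Each link has a positive integer cost $w(s)=w(-s)$. The distance $d(p,q)$ is the least total cost of a sequence of links with sum $q-p$. We write $d(p)$ for $d(0,p)$. The mesh is fixed, and all implied constants may depend on it.

The input is a rooted binary tree $T$ with $n$ leaves and a position for each leaf. Coordinates are written in binary and have absolute value at most $N$. An *embedding* $\pi$ extends the leaf positions to all nodes, and

$$\mathrm{cost}(\pi,T)=\sum_{\text{edges }\{x,y\}} d(\pi(x),\pi(y)).$$

The least possible cost is $\mathrm{mincost}(T)$. The decision problem asks whether it is at most a given bound.

Let $B$ be the convex hull of the points $s/w(s)$, and let $\|\cdot\|$ be the norm with unit ball $B$. For each opposite pair of vertices of $B$, choose one link $s_i$ such that the pair is $\pm s_i/w(s_i)$. We call $s_1,\dots,s_m$ the *principal links*, and often identify them with their indices.

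A *circuit* is a minimal linearly dependent set of principal links. No two principal links are parallel, so a circuit has at least three members. The mesh is *tame* if its circuits are pairwise disjoint, and *wild* otherwise.

**Theorem 1** *Fix a mesh.*

1. *If it is tame, a minimum-cost embedding can be found in polynomial time. The number of arithmetic operations, counting rounding as one, is $n^{O(1)}$ regardless of $N$.*
2. *If it is wild, the decision problem is NP-complete. Unless the exponential time hypothesis fails, it cannot be solved in time $n^{O(1)}N^{o(1)}$.*

We use the exponential time hypothesis only through one consequence [8]: 3-colorability of graphs with $v$ vertices and $e$ edges cannot be decided in time $2^{o(v+e)}$.

An optimal embedding has cost and coordinates $O(nN)$. Dynamic programming therefore takes time $(nN)^{O(1)}$ on any mesh, so the lower bound has the right form. Membership in NP also follows, since a certificate can list how often each link is used on each edge.

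Choose a basis of $\mathbb R^k$ among the principal links. Every other principal link forms a *fundamental circuit* with the basis links that appear in its expansion.

**Lemma 2** *A mesh is tame if and only if its fundamental circuits are pairwise disjoint.*

**Proof.** The expansions form a basis for the linear relations among the principal links. If their supports are disjoint, the support of every relation is a union of fundamental circuits, so there are no other circuits. The converse is immediate. ∎

## 2 Tame meshes

In this section the mesh is tame. We show that some optimal embedding lies within distance $O(n)$ of the solution of a linear program.

Since the circuits are disjoint, we can choose nonzero integer multiples $g_i$ of the $s_i$ with $\sum_{i\in C}g_i=0$ for every circuit $C$. Put $c_i=\|g_i\|=d(g_i)$. Let $G$ be the matrix with columns $g_i$, and let $G^+$ be a rational right inverse. The kernel of $G$ is spanned by the indicator vectors $\mathbf 1_C$ of the circuits.

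**Lemma 3** *Every $p\in\mathbb Z^k$ can be written as $p=r+Gt$, where $r$ lies in a fixed finite subset of $\mathbb Z^k$, $t\in\mathbb Z^m$, and*

$$d(p)=d(r)+\sum_i c_i|t_i|.$$

**Proof.** Each $s/w(s)$ is a rational convex combination of the points $\pm g_i/c_i$. Hence there is a positive integer $q$ such that $q$ copies of any link can be replaced, at no extra cost, by an integer combination of the $g_i$. Make this replacement in a shortest path until fewer than $q$ of the original copies of each link remain, and let $r$ be the sum of those that remain. This gives $d(p)\ge d(r)+\sum c_i|t_i|$. The triangle inequality gives the reverse. ∎

It follows that $d(p)$ can be computed with $O(1)$ operations. For each $r$, the integer solutions of $Gt=p-r$ differ by integer combinations of the $\mathbf 1_C$, and the best coefficient for each circuit is a weighted median.

A *lift* assigns a vector $\xi(x)\in\mathbb R^m$ to every node, with $G\xi(x)=\pi(x)$ at the leaves. At a leaf we therefore have

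$$\xi(x)=G^+\pi(x)+\sum_C\tau_{x,C}\mathbf 1_C .$$

A lift is described by a vector $z$ of $O(n)$ free variables: the $\tau_{x,C}$ for leaves and the $\xi_i(x)$ for internal nodes. We adjoin the constant $z_0=0$. Given an offset $b_e\in\mathbb R^m$ for each edge $e$ from a parent $x$ to a child $y$, define

$$\Phi_b(z)=\sum_{e=(x,y)}\ \sum_i c_i\,|\xi_i(y)-\xi_i(x)-b_{e,i}| .$$

Each $i$ lies in at most one circuit. Thus each term has the form $c_i|z_\alpha-z_\beta+\text{constant}-b_{e,i}|$.

**Lemma 4** *Let $z^*$ minimize $\Phi_0$ over the reals, and let $\xi^*$ be its lift. Some minimum-cost embedding satisfies $\|\pi(x)-G\xi^*(x)\|=O(n)$ at every node.*

**Proof.** Take an optimal embedding $\pi$. On each edge write $\pi(y)-\pi(x)=r_e+Gt_e$ as in Lemma 3, and put $b_e=G^+r_e$. The entries of $b$ are bounded in absolute value by a constant $\rho$. Set $\xi=G^+\pi$ at the root and $\xi(y)=\xi(x)+b_e+t_e$ down the tree. Then $G\xi=\pi$, and the variables $z$ of this lift satisfy

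$$\mathrm{cost}(\pi,T)=\sum_e d(r_e)+\Phi_b(z).$$

If $z'-z$ is integral, the lift $\xi'$ of $z'$ gives an embedding $G\xi'$ in $\mathbb Z^k$ with the correct leaves. Its cost is at most $\sum_e d(r_e)+\Phi_b(z')$. So $z$ minimizes $\Phi_b$ among its integer translates, and every such minimizer gives an optimal embedding. Replace $z$ by a minimizer closest to $z^*$ in the $l_1$ norm.

Sort the numbers $z_\alpha-z^*_\alpha$, including the value 0 for $\alpha=0$. We claim that consecutive values differ by less than $1+\rho$. Suppose there is a gap of at least this size, say on the positive side of 0; the other case is symmetric. Let $U$ be the set of indices above the gap. Then

$$\Phi_b(z-\mathbf 1_U)+\Phi_0(z^*+\mathbf 1_U)\le \Phi_b(z)+\Phi_0(z^*). \tag{1}$$

Indeed, only terms with exactly one index in $U$ change. Write such a term so that this variable has coefficient $+1$. Its arguments $a$ in $\Phi_b(z)$ and $a^*$ in $\Phi_0(z^*)$ satisfy $a-a^*\ge1$, so $|a-1|+|a^*+1|\le|a|+|a^*|$.

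By (1) and the optimality of $z^*$, the vector $z-\mathbf 1_U$ is another minimizer. It is closer to $z^*$, a contradiction. The claim gives $|z_\alpha-z_\alpha^*|=O(n)$ for all $\alpha$, which proves the lemma. ∎

The algorithm is as follows.

**Step 1.** Minimize $\Phi_0$, obtaining $\xi^*$.

**Step 2.** For each internal node $x$, let $W(x)$ be the set of positions within the distance of $G\xi^*(x)$ given by Lemma 4. For a leaf, let $W(x)=\{\pi(x)\}$ and $F_x=0$.

**Step 3.** Working upward, compute for each internal node $x$ and each $p\in W(x)$

$$F_x(p)=\sum_{y\text{ a child of }x}\ \min_{q\in W(y)}\bigl(F_y(q)+d(q,p)\bigr).$$

**Step 4.** Put the root at a minimizer of its table, and follow the minimizing choices downward.

Step 1 is a linear program whose matrix has entries $0,\pm1$. Tardos [12] showed that such programs can be solved in strongly polynomial time. The other steps take $O(n^{2k+1})$ operations. This proves part (1) of Theorem 1.

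## 3 Wild meshes

In this section the mesh is wild. We build subtrees whose cost agrees with a linear function on a large piece of a lattice. The main step, Lemma 10, shows that there are enough of these to make an edge free to stretch in one chosen direction and no other. With such edges a tree can do arithmetic.

### 3.1 Gadgets

A *force* is a point of the polytope

$$K=\{\varphi\in\mathbb R^k:\ \varphi\cdot s\le w(s)\text{ for all }s\in S\}.$$

This is the polar of $B$. Its facets are $\pm K_i$, where $K_i=\{\varphi\in K:\varphi\cdot s_i=w(s_i)\}$.

A link is *tight* for $\varphi$ if $\varphi\cdot s=w(s)$. Let $M(\varphi)$ be the set of all sums of tight links, including the empty sum. Then

$$d(q,p)\ge\varphi\cdot(p-q),\quad\text{with equality exactly when } p-q\in M(\varphi). \tag{2}$$

Let $f_T(p)$ be the least cost of evaluating $T$ and moving the result to $p$. A *gadget* consists of a tree $T$ with leaf positions, a rational force $\varphi$, and a rational number $c$ such that $f_T(p)\ge\varphi\cdot p+c$ for all $p\in\mathbb Z^k$. Its *tight set* is the set of $p$ for which equality holds. A gadget of force zero has a nonempty tight set if and only if $\mathrm{mincost}(T)\le c$.

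Translating the leaves of a gadget translates its tight set. Negating them negates both the force and the tight set. To *join* two gadgets is to make their roots the children of a new root.

**Lemma 5** *A leaf at $a$ is a gadget for any rational force $\varphi$, with tight set $a+M(\varphi)$. If two gadgets have forces $\varphi_1,\varphi_2$ and tight sets $X_1,X_2$, and $\varphi=\varphi_1+\varphi_2\in K$, then their join is a gadget with force $\varphi$ and tight set $(X_1\cap X_2)+M(\varphi)$.*

**Proof.** The first statement is (2). For the second, add the two constants and apply (2) to $f_T(p)=\min_q\,(f_{T_1}(q)+f_{T_2}(q)+d(q,p))$. ∎

### 3.2 Cells

The *cells* are the smallest family of nonempty polytopes that contains $K$, every nonempty face of a cell, and every nonempty set $(P+Q)\cap K$ where $P$ and $Q$ are cells. Cells are rational, and the negative of a cell is a cell.

A force $\varphi$ is *free* if $\{\varphi\}$ is a cell. Vertices of cells are free, and a sum of two free forces is free if it lies in $K$.

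For a polytope $P$, let $\operatorname{dir}P$ be the span of $P-P$. For $\varphi\in P$, let $P_\varphi$ be the face that contains $\varphi$ in its relative interior.

We say that $\varphi$ *carries* a subgroup $\Lambda\subseteq\mathbb Z^k$ if, for each integer $R\ge1$, there is a gadget of force $\varphi$ whose tight set $X$ satisfies

$$\Lambda\cap[-R,R]^k\subseteq X\subseteq\Lambda .$$

We require this gadget to have $O(1)$ nodes and coordinates $O(R)$, and to be computable in time polynomial in $\log R$. These constants may depend on $\varphi$ and $\Lambda$.

**Lemma 6** *A rational point $\varphi$ of a cell $P$ carries a subgroup that spans $(\operatorname{dir}P_\varphi)^\perp$. In particular, a free force carries a subgroup of rank $k$.*

**Proof.** We induct on the construction of $P$. Let $\Lambda_0=M(\varphi)-M(\varphi)$, which spans $(\operatorname{dir}K_\varphi)^\perp$, and let $\sigma$ be the sum of the tight links. An element of $\Lambda_0$ of size $O(R)$ is an integer combination of tight links with coefficients $O(R)$. It therefore lies in $M(\varphi)-CR\sigma$ for a suitable integer constant $C$. For $P=K$, a leaf at $-CR\sigma$ is the required gadget.

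Passing to a face that contains $\varphi$ does not change $P_\varphi$.

Now consider a cell $(P+Q)\cap K$. The face $(P+Q)_\varphi$ is a sum $P'+Q'$ of faces of $P$ and $Q$. We can write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1,\varphi_2$ rational and relatively interior to $P',Q'$. By induction they carry subgroups $\Lambda_1,\Lambda_2$ spanning $(\operatorname{dir}P')^\perp$ and $(\operatorname{dir}Q')^\perp$.

The group $\Lambda=(\Lambda_1\cap\Lambda_2)+\Lambda_0$ spans the orthogonal complement of

$$(\operatorname{dir}P'+\operatorname{dir}Q')\cap\operatorname{dir}K_\varphi=\operatorname{dir}\bigl((P+Q)\cap K\bigr)_\varphi .$$

An element of $\Lambda\cap[-R,R]^k$ is a sum of elements of $\Lambda_1\cap\Lambda_2$ and $\Lambda_0$ of size $O(R)$. Build the gadgets for $\varphi_1$ and $\varphi_2$ with a large constant multiple of $R$, join them, and translate by $-CR\sigma$. By Lemma 5 the result has the required tight set. ∎

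Let $\mathcal V$ be the family of subspaces $\operatorname{dir}P$, where $P$ is a cell.

**Lemma 7** *The family $\mathcal V$ is closed under sums. If $\psi$ is free and $V\in\mathcal V$, then $(\psi+V)\cap K$ is a cell.*

**Proof.** If $V=\operatorname{dir}P$, the cell $U=(P-P)\cap K$ is a neighborhood of 0 in $V$. Given two such neighborhoods, the cell $(U_1+U_2)\cap K$ has direction $V_1+V_2$.

For the second statement, start with $\{\psi\}$ and repeatedly add $U$ and intersect with $K$. For a fixed large $j$, every $\varphi\in(\psi+V)\cap K$ satisfies $(\varphi-\psi)/j\in U$. Since $K$ is convex, $j$ repetitions produce exactly $(\psi+V)\cap K$. ∎

**Lemma 8** *If $V\in\mathcal V$, then $V\cap s_i^\perp\in\mathcal V$ for every principal link $s_i$.*

**Proof.** Consider the subspaces $V'\in\mathcal V$ containing $V$ such that $\psi+V'$ meets the relative interior of $K_i$ for some free $\psi$. The whole space is one. Choose $V'$ of least dimension, and put $P=(\psi+V')\cap K_i$. By Lemma 7 this is a face of a cell, hence a cell. Its relative interior lies in that of $K_i$, and $\operatorname{dir}P=V'\cap s_i^\perp$. So we must show that $V\cap\operatorname{dir}P\in\mathcal V$.

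Let $\eta$ be the quotient map modulo $V$, and let $Q=\eta(P)$. We first show:

(∗) If $P'$ is a face of $P$ and $\eta(P')$ meets the relative interior of $Q$, then $\dim\eta(P')=\dim Q$.

Let $\psi'$ be a vertex of $P'$, and let $V''=V+\operatorname{dir}P'\subseteq V'$. Then $\psi'+V''$ contains the whole fiber over a relative interior point of $Q$. That fiber meets the relative interior of $P$. Minimality gives $V''=V'$, which implies (∗).

For a vector $u$, define the concave, piecewise affine function

$$h_u(q)=\max\{u\cdot\varphi:\ \varphi\in P,\ \eta(\varphi)=q\}$$

on $Q$. Suppose it is not affine. Then two distinct affine pieces meet at a relative interior point $q$. Their average $\ell$ is at least $h_u$, equals $h_u$ at $q$, and equals $h_u$ only on a set of lower dimension. The face of $P$ on which $u\cdot\varphi=\ell(\eta(\varphi))$ contradicts (∗). Thus $h_u$ is affine. So is $h_u+h_{-u}$, which measures the width of the fibers of $P$ in direction $u$.

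The fibers over the vertices of $Q$ are faces of $P$. Let $V_0\in\mathcal V$ be the sum of their directions, so that $V_0\subseteq V\cap\operatorname{dir}P$. If $u\perp V_0$, the width vanishes at all vertices of $Q$, and hence everywhere. A fiber through the relative interior of $P$ has direction $V\cap\operatorname{dir}P$, so $u$ is orthogonal to that space too. Therefore $V\cap\operatorname{dir}P=V_0$. ∎

### 3.3 Chains and free forces

By Lemma 2, two fundamental circuits intersect. Let $J$ be their union. A subspace is *constructible* if it can be obtained from $\{0\}$ by intersections and by the operations $L\mapsto L+\mathbb Rs_i$ for $i\in J$. By Lemmas 7 and 8, every constructible $L$ has $L^\perp\in\mathcal V$.

A *chain* is a sequence of rational vectors $p_0,\dots,p_r$, each spanning a constructible line, such that for each $j\ge1$ there is an $i(j)\in J$ with

$$p_j-p_{j-1}\in\mathbb Rs_{i(j)},\qquad p_j\notin\mathbb Rs_{i(j)} .$$

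Thus each step projects one line onto another along a link.

**Lemma 9** *After renumbering the links, we have $1\in J$, and there is a chain from $s_1$ to $\mu s_1$ with $|\mu|>1$.*

**Proof.** We may allow a step from $p$ to $p'$ along the span $L$ of several links of $J$, provided $p'\notin L$. To see this, write $p'-p=t_1u_1+\dots+t_lu_l$ with independent links $u_j$ of $J$ lying in $L$. The vector $p+t_1u_1$ spans the constructible line

$$(\mathbb Rp+\mathbb Ru_1)\cap(\mathbb Rp'+\mathbb Ru_2+\dots+\mathbb Ru_l).$$

Repeating this breaks the step into steps along single links.

Let the two fundamental circuits come from $s=\sum\alpha_jb_j$ and $s'=\sum\beta_jb_j$, where the $b_j$ are the basis links in $J$ and $\alpha_1\beta_1\ne0$. Let $Y$ be the span of some of the $b_j$, and let $D$ be the span of the others. Write $\bar u$ for the projection of a link $u$ of $J$ onto $Y$ along $D$. For $L\subseteq Y$ we have

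$$L+\mathbb R\bar u=(L+\mathbb Ru+D)\cap Y,$$

and a step along $\bar u$ in $Y$ is a step along $\mathbb Ru+D$. We may therefore work in $Y$ with the projected links. Chains can be scaled and reversed, so it suffices to multiply some $b_j$ by a factor of absolute value other than 1.

*Case 1: some index, say 2, has $\alpha_2\beta_2\ne0$ and $\alpha_1\beta_2\ne\alpha_2\beta_1$.* Take $Y=\operatorname{span}(b_1,b_2)$. After scaling the axes, the projected directions are $(1,0)$, $(0,1)$, $(1,1)$, and $(1,\lambda)$, with $\lambda\neq0,1$. If $\lambda\ne-1$, use the chain

$$(1,0),\ (0,-\lambda),\ (\lambda,0).$$

If $\lambda=-1$, use $(1,0),\ (1,1),\ (2,0)$.

*Case 2: the coefficients are proportional on their common support.* After scaling, all nonzero coefficients are 1. The two supports are different, and each has at least two members. Interchanging $s$ and $s'$ if necessary, we can choose $Y=\operatorname{span}(b_1,b_2,b_3)$ so that $\bar s'=b_1+b_3$ and $\bar s$ is either $b_1+b_2$ or $b_1+b_2+b_3$.

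Use the basis $(b_2,b_3,b_1)$ in the first event and $(b_2,-b_3,b_1+b_3)$ in the second. In the resulting coordinates $(x,y,z)$, the five directions are

$$(1,0,0),\ (0,1,0),\ (0,0,1),\ (1,0,1),\ (0,1,1).$$

Pairs of them span the planes $z=0$, $z=x$, $z=y$, and $z=x+y$. Hence the line through $(1,1,1)$ is constructible, then the plane $x=y$, and then the lines through $(1,1,0)$ and $(1,1,2)$. Use the chain

$$(1,0,0),\ (1,1,0),\ (1,1,2),\ (0,0,2),\ (-2,0,0),$$

whose third step is along the plane $z=0$. ∎

**Lemma 10** *For each $i\in J$, the relative interior of $K_i$ contains a free force.*

**Proof.** For $p\neq0$ with $p^\perp\in\mathcal V$, let

$$H(p)=\{\varphi\cdot p:\ \varphi\text{ is free}\}\subseteq[-\|p\|,\|p\|].$$

This set is symmetric, and it contains $\|p\|=v\cdot p$ for some vertex $v$ of $K$. For $h\in H(p)$, the section $K(h)=\{\varphi\in K:\varphi\cdot p=h\}$ is a cell by Lemma 7, and it contains $hv/\|p\|$.

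Suppose $h,h'\in H(p)$ and $|h+h'|\le\|p\|$. Then $(K(h)+K(h'))\cap K$ contains $(h+h')v/\|p\|$, so it is a cell, and any of its vertices shows that $h+h'\in H(p)$. Let $\delta(p)$ be the infimum of the positive elements of $H(p)$. If $\delta(p)=0$, it follows that $H(p)$ is dense in $[-\|p\|,\|p\|]$. Otherwise $H(p)$ consists of all multiples of $\delta(p)$ in that interval.

Let $E$ be an edge of $K$ with unit direction $e$, where $e\cdot p\ne0$. A point of $E$ is free exactly when its product $h$ with $p$ lies in $H(p)$, since it is then a vertex of $K(h)$. Both ends of $E$ are free. Therefore

$$\inf\{\text{distances between distinct free points of }E\}=\delta(p)/|e\cdot p| . \tag{3}$$

The left side does not depend on $p$.

Consider a step of the chain in Lemma 9. The edge directions of $K_{i(j)}$ span $s_{i(j)}^\perp$, so one of them satisfies $e\cdot p_{j-1}=e\cdot p_j\ne0$. By (3), $\delta(p_{j-1})=\delta(p_j)$. Hence

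$$\delta(s_1)=\delta(\mu s_1)=|\mu|\,\delta(s_1),$$

and so $\delta(s_1)=0$.

Let $A=\{i\le m:\delta(s_i)=0\}$. Let $W$ be spanned by the directions of the edges of $K$ on which free points are dense, and let $W'$ be spanned by the directions of the other edges. Then $W+W'=\mathbb R^k$. By the description of free points on edges, $W'\perp s_i$ for $i\in A$, and $W\perp s_i$ for $i\notin A$. The span of the links in $A$ therefore meets the span of the other principal links only in 0. No circuit can meet both $A$ and its complement, and since $1\in A$ we obtain $J\subseteq A$.

Differences of nearby free points are free, so $W$ has bases consisting of arbitrarily short free forces. By adding or subtracting these one at a time, we can follow the segment from 0 to any point of $W$ interior to $K$, as closely as we like and without leaving $K$. Thus the free forces in $K\cap W$ are dense in $K\cap W$.

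Now fix $i\in A$ and a relative interior point $\varphi+\varphi'$ of $K_i$, with $\varphi\in W$ and $\varphi'\in W'$. Dropping $\varphi'$ leaves the product with $s_j$ unchanged for $j\in A$ and makes it zero for $j\notin A$. So $\varphi$ is also relatively interior to $K_i$. Choose an edge direction $e$ with $e\cdot s_i\ne0$, and a free force $\psi$ sufficiently close to $\varphi$. The cell $(\psi+\mathbb Re)\cap K$ has an endpoint in the relative interior of $K_i$, and that endpoint is free. ∎

### 3.4 Set expressions

For each $i\in J$, fix a free force $\psi_i$ as in Lemma 10 and a rank-$k$ subgroup $\Lambda_i$ that it carries. Put $\Lambda=\bigcap_{i\in J}\Lambda_i$. The links tight for $\psi_i$ include $s_i$, and all are positive multiples of it. Hence

$$(M(\psi_i)-M(\psi_i))\cap\Lambda=\mathbb Zg_i,\qquad M(\psi_i)\cap\Lambda=\Sigma_i\,g_i .$$

Here $g_i$ is a positive multiple of $s_i$, unrelated to the vectors of Section 2, and $\Sigma_i$ is a set of nonnegative integers. Being a numerical semigroup, $\Sigma_i$ contains all large integers. Let $\kappa_i$ be the least integer such that $\Sigma_i$ contains every integer from $\kappa_i$ on.

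A *set expression* is built from *intervals* $\{tg_1:t\in\mathbb Z,\ l\le t\le l'\}$, with integers $l,l'$, by intersection and by the operations $X\mapsto X+\mathbb Zg_i$ for $i\in J$. Its size is its number of nodes. We use the same letter $\mathcal E$ for an expression and its value. Let $\mathcal E_R$ be the value obtained when the set at every node is cut down to $[-R,R]^k$.

**Lemma 11** *Let $\mathcal E$ be a set expression whose intervals lie in $[-R,R]^k$. In time polynomial in its size and $\log R$, we can construct a gadget of force zero, with coordinates $O(R)$, whose tight set $X$ satisfies $\mathcal E_R\subseteq X\subseteq\mathcal E$.*

**Proof.** Let $\Gamma_i^+$ be the gadget for $\psi_i$ and $\Lambda_i$, built for a large constant multiple $R'$ of $R$. Let $\Gamma_i^-$ be its negative. Join $\Gamma_i^+$ with $\Gamma_i^-$ for each $i$, and then join the results. Since $M(0)=\{0\}$, this gives a gadget $\Gamma^0$ of force zero whose tight set lies between $\Lambda\cap[-R',R']^k$ and $\Lambda$.

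We induct on $\mathcal E$. For an intersection, join the two gadgets.

For the operation $+\mathbb Zg_i$, start with a gadget of force zero and tight set $X\subseteq\Lambda$. Join it in turn with

$$\Gamma_i^+,\ \Gamma_i^-,\ \Gamma_i^-,\ \Gamma_i^+,\ \Gamma^0 .$$

The successive forces are $\psi_i,0,-\psi_i,0,0$. By Lemma 5 the new tight set lies in

$$(X+M(\psi_i)-M(\psi_i))\cap\Lambda=X+\mathbb Zg_i .$$

If $x\in X$ and both $x$ and $x+tg_i$ lie in $[-R,R]^k$, then $x+tg_i$ is in the new tight set, by way of the point $x+(|t|+\kappa_i)g_i$.

For an interval, start with a leaf at 0 of force zero, and join it with $\Gamma_1^+,\Gamma_1^-,\Gamma^0$. The tight set lies in $\Sigma_1g_1$ and agrees with it on $[-R',R']^k$. The intersection of the sets $\Sigma_1-j$ for $0\le j\le\kappa_1$ is exactly $\{t:t\ge\kappa_1\}$. Thus every interval is an intersection of $O(1)$ translates of $\Sigma_1g_1$ and $-\Sigma_1g_1$, and we join the corresponding gadgets. ∎

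Let $C\subseteq J$ be a circuit containing link 1, and number the links so that it also contains link 2. Let $\sum_{i\in C}\gamma_ig_i=0$ be its primitive integer relation, with $\gamma_1>0$. Put $a=\gamma_1g_1$. An expression *represents* $X\subseteq\mathbb Z$ if its value is $Xa$.

**Lemma 12**

1. *Every finite interval of integers is represented by an expression of size $O(1)$.*
2. *Given expressions representing $X$ and $Y$, we can represent $X\cap Y$ or $X+Y$ using each once and $O(1)$ further nodes.*
3. *There are positive integers $m_0,m_1,\dots$ with $|\mu|\le m_{j+1}/m_j=O(1)$ such that $m_j\mathbb Z$ is represented by an expression of size $O(j+1)$. Both $m_j$ and the expression can be computed in time polynomial in $j$.*

*In these constructions, producing an integer $t$ uses only points with coordinates $O(|t|)$, except that producing a sum $x+y$ uses coordinates $O(|x|+|y|)$. Points used inside the given operands are not counted.*

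**Proof.** Put $b=\gamma_2g_2$, and let $D$ be the group generated by the $g_i$ with $i\in C\setminus\{1,2\}$. Then $a+b\in D$, and any two of $\mathbb Zg_1,\mathbb Zg_2,D$ meet only in 0. Because the relation is primitive, $(\mathbb Zg_2+D)\cap\mathbb Zg_1=\mathbb Za$. Intersecting this with an interval proves (1).

In (2), intersection is immediate. For the sum, form in turn

$$
\begin{aligned}
Y'&=(Ya+D)\cap\mathbb Zg_2=-Yb,\\
Z&=(Xa+\mathbb Zg_2)\cap(Y'+\mathbb Zg_1)=\{xa-yb:\ x\in X,\ y\in Y\},\\
Z'&=(Z+D)\cap\mathbb Zg_1=(X+Y)a .
\end{aligned}
$$

For (3), scale the chain of Lemma 9 so that $p_0=a$. Repeating the construction of the line $\mathbb Rp_j$ with $\mathbb Zg_i$ in place of $\mathbb Rs_i$ gives a fixed expression for a subgroup $Z_j$ spanning that line. For the last line take $Z_r=\mathbb Za$.

Starting from $Xa$, add $\mathbb Zg_{i(j)}$ and intersect with $Z_j$, for $j=1,\dots,r$. At step $j$ the point $tp_{j-1}$ can produce only $tp_j$. It does so exactly when $t(p_j-p_{j-1})\in\mathbb Zg_{i(j)}$ and $tp_j\in Z_j$. All these vectors are rational, so the integers $t$ that survive every step form a subgroup $\nu\mathbb Z$ with $\nu\ge1$. The result represents $\mu(X\cap\nu\mathbb Z)$. Iterating from $X=\mathbb Z$ gives

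$$m_0=1,\qquad m_{j+1}=|\mu|\operatorname{lcm}(m_j,\nu).$$

The coordinate bounds follow from these formulas and $|\mu|>1$. In an expression for a fixed rank-one subgroup, a multiple of the generator is produced by scaling the points that produce the generator. ∎

### 3.5 The reduction

We now prove part (2) of Theorem 1 by reduction from 3-colorability.

Given a graph with $v$ vertices and $e$ edges, form a universe of $u=v+3e$ elements: the vertices, and the pairs (edge, color). For each vertex $x$ and color $c$, take the set consisting of $x$ and the pairs $(f,c)$ with $f$ incident to $x$. Also take every singleton $\{(f,c)\}$. Each element lies in three sets. The graph is 3-colorable if and only if some of these sets partition the universe. Number the elements $1,\dots,u$.

Take a subsequence $n_1,\dots,n_{2u}$ of the $m_j$, at constant spacing, with $n_{j+1}\ge 8n_j$. These numbers are $2^{O(u)}$. Give element $j$ the weight $\omega_j=n_{2j}-n_{2j-1}$, and let $\omega(A)$ be the total weight of a set $A$. Since $\omega_{j+1}>4\omega_j$, an integer has at most one expression $\sum c_j\omega_j$ with $c_j\in\{0,1,2,3\}$. A subfamily is therefore a partition exactly when its weights add up to $\Omega=\sum_j\omega_j$.

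It remains to express the choice of whether to use a set $A$. List the numbers $n_{2j-1},n_{2j}$ for $j\in A$ as $r_1<\dots<r_{2h}$. By Lemma 12 we can represent

$$\{0,r_i\}=r_i\mathbb Z\cap[0,r_i],\qquad \{r_i,r_{i+1}\}=(\{0,r_i\}+\{0,r_{i+1}\})\cap[r_i,r_{i+1}].$$

Let $X_A$ be the intersection of the two sets

$$
\begin{gathered}
\{r_1,r_2\}+\{r_3,r_4\}+\dots+\{r_{2h-1},r_{2h}\},\\
\{0,r_1\}+\{r_2,r_3\}+\dots+\{r_{2h-2},r_{2h-1}\}+\{0,r_{2h}\}.
\end{gathered}
$$

Distinct subsets of the $r_i$ have distinct sums. So the members of $X_A$ are the sums that use exactly one of each two consecutive $r_i$. Writing $o_A=r_1+r_3+\dots+r_{2h-1}$, we get

$$X_A=\{o_A,\ o_A+\omega(A)\}.$$

The graph is thus 3-colorable if and only if

$$\Bigl(\sum_A X_A\Bigr)\cap\Bigl\{\Omega+\sum_A o_A\Bigr\}$$

is nonempty.

This set is represented by an expression $\mathcal E$ of size $u^{O(1)}$. By the coordinate bounds in Lemma 12, we can choose $R=2^{O(u)}$ so that $\mathcal E_R$ is nonempty whenever $\mathcal E$ is. Lemma 11 then gives, in polynomial time, a tree $T$ and a number $c$ such that $\mathrm{mincost}(T)\le c$ exactly when the graph is 3-colorable.

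The instance has $n=u^{O(1)}$ and $N=2^{O(u)}$. An algorithm with running time $n^{O(1)}N^{o(1)}$ would decide 3-colorability in time $2^{o(u)}$. This completes the proof of Theorem 1. ∎

## 4 Specific metrics

A tame mesh has $m-k$ disjoint circuits, each with at least three members. Every mesh with $m>3k/2$ is therefore wild.

**One dimension.** There is only one principal link. The problem is polynomial for any fixed finite set of step lengths and costs.

**Two dimensions.** Any three principal links form a circuit, so a planar mesh is tame exactly when $B$ is a parallelogram or a hexagon. The six-neighbor mesh is tame whatever its link costs.

**Weighted nine-point meshes.** Let axial links cost $a$ and diagonal links cost $b$. The ball $B$ is an octagon exactly when $a<b<2a$. The problem is NP-complete in this range and polynomial outside it. The two ends of the range are the $l_\infty$ and $l_1$ metrics solved in [6].

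**The $l_\infty$ metric.** The links are the nonzero vectors in $\{-1,0,1\}^k$, each of cost 1. The principal links point along the $2^{k-1}$ diagonals of the cube. For $k=3$ they form a single circuit, so the 27-point mesh is polynomial. For $k\ge4$ we have $2^{k-1}>3k/2$, and the problem is NP-complete.

**Other meshes in three dimensions.** With unit costs, the 19-point mesh and the face-centered cubic mesh each have six principal links and are NP-complete. The 7-point mesh and the eight-neighbor body-centered cubic mesh are tame.

## 5 The power-of-two-news metric

In this section the positions are the integers, and every step $\pm2^i$ with $i\ge0$ costs 1. There are infinitely many links, so Theorem 1 does not apply. The $k$-dimensional metric is a sum of $k$ copies of this one, so hardness in one dimension implies hardness in all dimensions.

A shortest path uses each exponent at most once, since two steps of the same length can be merged or canceled. In particular $d(2p)=d(p)$.

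A *gate* is an ordered pair $(a,b)$ of positions. It *allows* the move $x\to y$ if

$$d(a,x)+d(x,y)+d(y,b)=d(a,b).$$

It *admits* $x$ if it allows some move from $x$. For example, the gate $(0,3)$ admits exactly $-1,0,\dots,4$. It allows 0 to move to any of these. Each of the others can only stay where it is or move to 3. Translating and reflecting describes every gate with $|a-b|=3$.

**Lemma 13** *Let $a=\sum a_j64^j$ and $b=\sum b_j64^j$, with integers $a_j,b_j$ satisfying $|a_j-b_j|\le3$. The gate $(a,b)$ allows $x\to y$ if and only if $x=\sum x_j64^j$ and $y=\sum y_j64^j$, where each $(a_j,b_j)$ allows $x_j\to y_j$.*

**Proof.** Put $c_j=b_j-a_j$. In a shortest path from $a$ to $b$, let $r$ be the sum of the steps shorter than 64. Then $|r|\le63$ and $r\equiv c_0\pmod{64}$. If $r\ne c_0$, then $r=c_0\pm64$ and $|r|\ge61$. This takes at least five of the short steps, whereas three steps suffice for $c_0\pm64$. So $r=c_0$.

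Dividing the other steps by 64 and repeating, we find that every shortest path is an interleaving of shortest paths for the displacements $c_j64^j$. In particular $d(a,b)=\sum d(c_j)$, so every such interleaving is shortest. The lemma follows. ∎

**Theorem 14** *The decision problem for the power-of-two-news metric on $\mathbb Z$ is NP-hard. Unless the exponential time hypothesis fails, it cannot be solved in time $n^{O(1)}N^{o(1)}$.*

**Proof.** A *test* is a sequence of gates $(a_1,b_1),\dots,(a_r,b_r)$. A position *passes* the test if it starts a sequence of moves allowed by these gates in order. Represent the test by the expression

$$a_1\oplus(b_1\oplus(a_2\oplus(\cdots(a_r\oplus b_r)\cdots))),$$

and combine several tests by any binary tree.

The tree paths joining the two leaves of each gate are edge-disjoint. Thus every embedding costs at least the sum of $d(a,b)$ over all gates. Equality holds exactly when these paths are shortest and all other edges have length zero. This is possible if and only if one position passes all the tests.

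We reduce from 3-colorability, using one base-64 digit for each vertex. All digits that arise lie between $-3$ and 5, so digit expansions are unique.

The first two tests have one gate each. One has $(1,-2)$ in every digit, and the other has $(1,4)$. By Lemma 13, a position passes both exactly when all its digits lie in $\{0,1,2\}$. We read these digits as colors.

For each edge $\{i,j\}$ with $i<j$ and each color $c$, we build a test that fails exactly when digits $i$ and $j$ both equal $c$. Its first gate has $(3,0)$ in all other digits, which lets them move to 0. In digits $i$ and $j$ it has the gate in this table.

| $c$ | gate | $c$ can move only to | both other colors can move to | $\tau$ |
|---|---|---|---|---|
| 0 | $(1,-2)$ | $0,\,-2$ | 2 | 2 |
| 1 | $(0,3)$ | $1,\,3$ | 2 | 1 |
| 2 | $(1,4)$ | $2,\,4$ | 0 | $-2$ |

For the rest of the test, measure positions from $c(64^i+64^j)$. Put $s=\tau64^i$ and $t=\tau64^j$. The second gate is $(s+t,0)$, which admits only $0,s,t,s+t$. After it the following invariant holds:

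- If both digits were $c$, no position other than 0 can be reached.
- Otherwise one of $s$, $t$, $s+t$ can be reached.

While $t/s\ge8$, append the gates $(s+t,-2s)$ and $(2s+t,0)$, and then double $s$. To check the invariant, scale so that $s=1$. Then $t$ is a power of two, at least 8, so $d(t+2)=d(t+4)=2$ and $d(t+3)=3$.

The first new gate allows $1\to2$, $t\to t$, and $t+1\to t$. It lets 0 move only to 0 or $-2$. The second lets 2 and $t$ stay, does not admit $-2$, and lets 0 move only to 0. So the invariant is preserved.

When $t=4s$, append the gate $(2s,5s)$. It admits $s$, $4s$, and $5s$, but not 0. This completes the test.

For a graph with $v$ vertices, the tree has polynomial size and $N=2^{O(v)}$. Both conclusions follow. ∎

## 6 Other variations

### 6.1 Finite machines

Part (2) of Theorem 1 also holds on boxes and tori whose side is part of the input. Place the instance in the middle of a machine whose side is a large constant times $nN$. An embedding of cost $O(nN)$ can then neither reach the boundary nor wrap around.

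The algorithm for the 27-point mesh also works in a box, because clamping coordinates to the box does not increase $l_\infty$ distances. We have not determined which tame meshes remain polynomial on a torus.

### 6.2 Approximation

Every mesh admits a fully polynomial approximation scheme. Solve the linear program with real positions and distance $\|\cdot\|$, obtaining a lower bound $L$. Writing $p$ as a cheapest real combination of principal links and rounding the coefficients shows that $d(p)\le\|p\|+O(1)$. Rounding the node positions therefore gives an embedding of cost at most $L+Cn$, for a constant $C$.

If $L\ge Cn/\varepsilon$, this is within a factor $1+\varepsilon$ of optimal. Otherwise an optimal embedding lies within distance $O(n/\varepsilon)$ of a leaf, and dynamic programming finds it in time polynomial in $n/\varepsilon$.

### 6.3 Fixing the position of the result

The reduction in [6] handles a prescribed result position by adding one leaf, so the algorithm of Section 2 covers this variant. Conversely, suppress the root of a tree and regard one of its leaves as the prescribed result position. This leaves the minimum cost unchanged, so the hardness results cover the variant as well.

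## References

[1] M. Brazil and M. Zachariasen. Steiner trees for fixed orientation metrics. *Journal of Global Optimization*, 43:141–169, 2009.

[2] S. Chatterjee, J. R. Gilbert, R. Schreiber, and S.-H. Teng. Optimal evaluation of array expressions on massively parallel machines. *ACM Transactions on Programming Languages and Systems*, 17:123–156, 1995.

[3] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[4] J. S. Farris. Methods for computing Wagner trees. *Systematic Zoology*, 19:83–92, 1970.

[5] R. Ganian and S. Ordyniak. The complexity landscape of decompositional parameters for ILP. *Artificial Intelligence*, 257:61–71, 2018.

[6] J. R. Gilbert and R. Schreiber. Optimal expression evaluation for data parallel architectures. *Journal of Parallel and Distributed Computing*, 13:58–64, 1991.

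[7] H. Hirai. Discrete convexity and polynomial solvability in minimum 0-extension problems. *Mathematical Programming*, 155:1–55, 2016.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[9] B. M. P. Jansen and S. Kratsch. A structural approach to kernels for ILPs: Treewidth and total unimodularity. arXiv:1506.07729, 2015.

[10] A. V. Karzanov. Minimum 0-extensions of graph metrics. *European Journal of Combinatorics*, 19:71–101, 1998.

[11] D. Sankoff and P. Rousseau. Locating the vertices of a Steiner tree in an arbitrary metric space. *Mathematical Programming*, 9:240–246, 1975.

[12] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.
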